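# Infinite transportation problems and related games: duality without finite mass

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study transportation problems in which supply and demand are σ-finite measures on standard Borel spaces, capacities need not be exhausted, and the profit is a nonnegative real Borel function. The primal and dual values are then typically infinite, so we measure the duality gap by the total violation of complementary slackness. A dual solution is called optimal if suitable plans make this gap arbitrarily small. We prove that a problem and all its subproblems have optimal dual solutions if and only if, for each side of the market, some feasible dual solution vanishes on that side outside a set of finite mass. Every bounded profit function satisfies this condition. Optimal dual solutions lie in the core of the corresponding game. If the condition holds, the agents are countable in number and the profits are integers, then a plan with gap zero exists. We also obtain Kantorovich potentials for two probability measures and any nonnegative Borel cost that is finite almost everywhere for their product, even if every coupling has infinite cost.

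**Key words:** Infinite programs, transportation, Monge–Kantorovich duality, cooperative games, core

## 1 Introduction

Shapley and Shubik [21] identified the core of a finite assignment game with the set of optimal dual solutions. In transportation games, as in all linear production games (Owen [18]), optimal dual solutions still belong to the core. Llorca, Tijs and Timmer [16] extended the duality theory to bounded assignment problems with one countably infinite side. There the dual program always has an optimal solution, while the primal program may have only $\varepsilon$-optimal ones. As next steps they proposed problems with two infinite sides and infinite transportation problems.

When both sides have infinite mass, equality of the primal and dual values usually reads $\infty=\infty$. It is then satisfied by paying every agent the largest profit in the market. The meaningful question is whether there are prices that no pair can improve upon and that the market can actually finance, pair by pair.

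This paper answers that question for σ-finite measures on standard Borel spaces and nonnegative real Borel profits. No continuity, compactness or integrability is assumed. We look for one feasible price system that can be financed with an arbitrarily small *total* subsidy for the whole infinite market. Theorem 3.11 shows that the following are equivalent.

- Such prices exist in every submarket.
- They exist in every submarket in which one side has finite mass.
- For each side, some feasible price system pays only a finite mass of agents on that side.

In particular they exist whenever profits are bounded. The last condition is a measure-theoretic counterpart of the hard-choice number of [16], which confines the positive payoffs on the infinite side to finitely many agents.

Earlier work falls into two groups. The first assumes some finiteness. Semi-infinite transportation games are treated in [20], and countable problems with finite total supply and demand in [14]. For countable assignment games, [15] finds core elements when the value is finite and proposes a utopia payoff when it is not. For finite measures there are the duality theorem of Kellerer [13], the nonatomic assignment model [11], and the theorem of Beiglböck and Schachermayer [5] for Borel costs with finite optimal value. For the quadratic cost in Euclidean space, McCann [17] removed all moment conditions, and [19] treats infinite measures with a reservoir at the origin.

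The second group allows infinite values but is discrete. It contains Aharoni's infinite König theorem [1], optimal matchings for finitely many rational weights [3], the max-flow min-cut theorem for countable networks [2], and equilibria in locally finite trading networks [10]. To our knowledge, no earlier duality theorem covers general σ-finite marginals and Borel profits with infinite value. We also remove the finite-cost assumption from the theorem of [5], and extend the bipartite form of the theorem of [2] from profits in $\{0,1\}$ to integer profits.

The finite approximations used in [16] fail in our setting (example 3.2). We use instead a monotone price adjustment in which every agent has his own price step and the steps are integrable. It is related to the adjustment process of Crawford and Knoer [7] and to Fleiner's fixed-point treatment of infinite stable matchings [9]. It produces a finite gap. A convexity argument, similar to one in [5], then closes the gap.

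Section 2 contains the definitions and the known results that we need. Section 3 proves the main theorem. Section 4 deals with optimal plans and with the classical Monge–Kantorovich problem, and section 5 lists some open questions.

## 2 Transportation problems and finite duality

A *transportation problem* is a tuple $\mathscr T=(X,\mu,Y,\nu,a)$. Here $X$ and $Y$ are disjoint standard Borel spaces of suppliers and demanders, $\mu$ and $\nu$ are σ-finite measures, and $a:X\times Y\to[0,\infty)$ is the profit per unit transported. All sets and functions are Borel. We fix finite measures $\bar\mu\le\mu$ and $\bar\nu\le\nu$ with the same null sets as $\mu$ and $\nu$.

A *plan* is a measure $\pi$ on $X\times Y$ whose marginals satisfy $\pi_X\le\mu$ and $\pi_Y\le\nu$. The unused supply $\mu-\pi_X$ is the measure with $\mu$-density $1-d\pi_X/d\mu$, and $\nu-\pi_Y$ is defined likewise. A set is *negligible* if it is contained in $(N\times Y)\cup(X\times N')$ for null sets $N$ and $N'$. We write *q.e.* for "outside a negligible set". If all agents have positive mass, q.e. means everywhere.

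With $(u\oplus v)(x,y)=u(x)+v(y)$, the primal and dual programs are

$$P:\quad \sup\ \int a\,d\pi\quad\text{s.t. }\pi\text{ is a plan},$$

$$D:\quad \inf\ \int u\,d\mu+\int v\,d\nu\quad\text{s.t. }u:X\to[0,\infty),\ v:Y\to[0,\infty),\ u\oplus v\ge a\ \text{q.e.}$$

A pair $(u,v)$ satisfying the constraints of $D$ is *feasible*.

Restricting the data to $A\subset X$ and $B\subset Y$ gives a *subproblem*. We call it *semi-infinite* if $\mu(A)<\infty$ or $\nu(B)<\infty$. In the *transportation game*, the worth $w(A,B)$ of the coalition $(A,B)$ is the primal value of this subproblem. The *core* consists of the nonnegative pairs $(u,v)$ with

$$\int_Au\,d\mu+\int_Bv\,d\nu\ge w(A,B)\quad\text{for all }A,B,$$

and equality for $(X,Y)$. Every feasible pair satisfies these inequalities.

**Theorem 2.1 (Kellerer).** *If $\mu$ and $\nu$ are finite and $a$ is bounded, then $w(X,Y)$ is the infimum of $\int u\,d\mu+\int v\,d\nu$ over bounded $u,v\ge0$ with $u\oplus v\ge a$ everywhere.*

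In [13, Theorem 2.14] the marginals are prescribed exactly and the dual variables have no sign constraint. To obtain the form above, assume $\mu,\nu\ne0$, the other case being trivial. Add a supplier $x_*$ of mass $\nu(Y)$ and a demander $y_*$ of mass $\mu(X)$, both with zero profits. From a dual pair $(\varphi,\psi)$ for the enlarged problem take $u=\varphi+\psi(y_*)$ and $v=\psi+\varphi(x_*)$, and truncate both at $\sup a$.

The following consequence is well known.

**Lemma 2.2.** *If $E\subset X\times Y$ is not negligible, then $\sigma(E)>0$ for some measure $\sigma$ with $\sigma_X\le\bar\mu$ and $\sigma_Y\le\bar\nu$.*

*Proof.* Otherwise theorem 2.1 gives $u_n,v_n\ge0$ with $u_n\oplus v_n\ge1_E$ and $\int u_n\,d\bar\mu+\int v_n\,d\bar\nu\le2^{-n}$. The sets $N=\{\sum u_n=\infty\}$ and $N'=\{\sum v_n=\infty\}$ are null, and $E\subset(N\times Y)\cup(X\times N')$. □

We shall also use [8, Lemma A1.1].

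**Lemma 2.3 (Delbaen and Schachermayer).** *Let $f_1,f_2,\dots$ be nonnegative real measurable functions on a finite measure space. There are finite convex combinations $\tilde f_n$ of $f_n,f_{n+1},\dots$ that converge almost everywhere to a function with values in $[0,\infty]$.*

## 3 Infinite transportation problems

For a plan $\pi$ and a feasible pair $(u,v)$ we define the *gap*

$$\Gamma(\pi;u,v)=\int(u\oplus v-a)\,d\pi+\int u\,d(\mu-\pi_X)+\int v\,d(\nu-\pi_Y).$$

All three terms are nonnegative, and $\Gamma=0$ is complementary slackness. The gap is the total subsidy needed to pay $(u,v)$ when $\pi$ is carried out and each trade keeps its own profit. It does not change if we remove from $\pi$ trades with zero profit.

**Definition 3.1.** *A feasible pair $(u,v)$ is an* optimal dual solution *if $\inf_\pi\Gamma(\pi;u,v)=0$.*

In $[0,\infty]$ we have

$$\Gamma(\pi;u,v)+\int a\,d\pi=\int u\,d\mu+\int v\,d\nu .$$

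Hence optimal dual solutions belong to the core. If $w(X,Y)<\infty$, they are exactly the feasible pairs with dual value $w(X,Y)$.

The gap keeps its meaning when the values are infinite. Suppose that $\pi=\pi'+\sigma$ and that $\pi'+\sigma'$ is another plan. Then $\sigma'_X\le\sigma_X+(\mu-\pi_X)$, and similarly on $Y$, so

$$\int a\,d\sigma'\le\int u\oplus v\,d\sigma'\le\int a\,d\sigma+\Gamma(\pi;u,v).$$

Thus no rearrangement of $\pi$ gains more than the gap.

The next example, a variant of the standard counterexample to Hall's theorem for infinite graphs, shows why we cannot take limits of finite dual solutions.

**Example 3.2.** Let $X$ and $Y$ be copies of $\mathbb N$ with counting measure. Put $a(i,1)=a(i,i+2)=1$ for all $i$, and $a=0$ elsewhere. In the $n\times n$ truncation, rows $n-1$ and $n$ can earn a profit only in column 1. So every optimal dual solution of the truncation has $v_1\ge1$.

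In the infinite problem, let $(u,v)$ be feasible with $v_1\ge1$. Let $\pi$ use only profitable pairs and put $t_i=\pi(i,1)$. The trade $(i,1)$ and the unused demand in column $i+2$ contribute at least $t_i(u_i+v_{i+2})\ge t_i$ to the gap. The unused demand in column 1 contributes at least $1-\sum t_i$. So the gap is at least 1, and no limit of the finite dual solutions is optimal. However, $u=1$, $v=0$ has gap zero with the plan $i\mapsto i+2$.

We now introduce the condition in our main theorem.

**Definition 3.3.** *A transportation problem is* tame *if there are feasible pairs $(u',v')$ and $(u'',v'')$ with $\nu(\{v'>0\})<\infty$ and $\mu(\{u''>0\})<\infty$.*

**Example 3.4.** A problem is tame if $a$ is bounded. More generally, it is tame if $a(x,y)\le\min\{b(x),b(y)\}$ for a real function $b$ on $X\cup Y$. If $\mu$ and $\nu$ are finite, it is tame as soon as $D$ is feasible.

Now take one supplier, counting measures, and $a(1,j)=j$ for $j\in\mathbb N$. Then $D$ is feasible, but the problem is not tame and every gap is infinite.

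Our first aim is to construct a plan with a finite gap. Until proposition 3.9 we assume that $\mathscr T$ is tame, with $(u',v')$ and $(u'',v'')$ as in definition 3.3. Choose a function $\delta:X\cup Y\to(0,\infty)$ with

$$\Delta=\int\delta\,d\mu+\int\delta\,d\nu<\infty .$$

Each agent will measure his payoff in units of his own $\delta$. For integers $k,l\ge0$ let

$$E_{kl}=\{(x,y)\mid a(x,y)>k\delta(x)+l\delta(y)\}.$$

We first show that countably many plans suffice to detect every blocking coalition. Arguments of this kind are familiar from the theory of marginally null sets, which goes back to Arveson [4].

**Lemma 3.5.** *There is a sequence $(\sigma_n,k_n,l_n)_{n\ge1}$, where $\sigma_n$ is a finite plan concentrated on $E_{k_nl_n}$, with the following property. If $E_{kl}\cap(A\times B)$ is not negligible, then*

$$\sum_{n:\,(k_n,l_n)=(k,l)}\sigma_n(A\times B)=\infty .$$

*Proof.* The pairs $(A,B)$ form a separable pseudometric space under the distance $\bar\mu(A\triangle A')+\bar\nu(B\triangle B')$. Fix $k$ and $l$. Let $\sigma$ be concentrated on $E_{kl}$, with marginals at most $\bar\mu$ and $\bar\nu$. The map $(A,B)\mapsto\sigma(A\times B)$ is 1-Lipschitz, so the set on which it is positive is open.

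By lemma 2.2 these open sets cover all pairs for which $E_{kl}\cap(A\times B)$ is not negligible. By the Lindelöf property, countably many of them do. Collect the corresponding triples $(\sigma,k,l)$ for all $k,l$, add the triple $(0,0,0)$, and list each triple infinitely often. □

Let $g_n:\mathbb R\to[0,1]$ be the continuous function that equals 1 on $(-\infty,\frac1{n+1}]$, equals 0 on $[\frac1n,\infty)$, and is linear in between. For $p:X\to[0,\infty)$ and $q:Y\to[0,\infty)$ define the measure

$$\pi[p,q]=\sum_{n\ge1}g_n(p(x)-k_n)\,g_n(q(y)-l_n)\,\sigma_n .$$

One can think of $p$ and $q$ as aspiration levels. The measure decreases when they increase, and it need not be a plan. Its $n$th term vanishes unless $k_n>p(x)-1$ and $l_n>q(y)-1$. Therefore

$$a(x,y)>(p(x)-1)^+\delta(x)+(q(y)-1)^+\delta(y)\qquad\pi[p,q]\text{-a.e.}\tag{1}$$

Let $d_n^q:X\to[0,1]$ be a $\mu$-density of the $X$-marginal of $g_n(q(y)-l_n)\sigma_n$, and put

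$$F_q(x,t)=\sum_{n\ge1}g_n(t-k_n)\,d_n^q(x),\qquad t\ge0 .$$

The $X$-marginal of $\pi[p,q]$ has density $F_q(x,p(x))$. Symmetrically we define $H_p(y,t)$, so that the $Y$-marginal has density $H_p(y,q(y))$. The functions $g_n$ were chosen to make the next lemma true.

**Lemma 3.6.** *For every $x$, the function $F_q(x,\cdot):[0,\infty)\to[0,\infty]$ is nonincreasing and continuous. If it is finite somewhere, it tends to $0$ at infinity. If $q'\le q$ a.e., then $F_{q'}(x,\cdot)\ge F_q(x,\cdot)$ for almost all $x$. The same statements hold for $H$.*

*Proof.* Monotonicity in $t$ is clear, and right continuity follows from monotone convergence. For left continuity, write $t>0$ as $k+\theta$ with $k$ an integer and $\frac1{j+1}<\theta\le\frac1j$. On $[k+\frac1{j+1},t]$ all terms of the series are constant, except possibly the $j$th, which is bounded and continuous.

The limit at infinity follows from dominated convergence. Finally, $q'\le q$ a.e. implies $d_n^{q'}\ge d_n^q$ a.e. for each $n$. □

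Fix a function $r:X\to[0,\infty)$. We call $(p,q)$ *$r$-admissible* if

- $p\ge r$,
- $\pi[p,q]$ is a plan, and
- the $X$-marginal of $\pi[p,q]$ coincides with $\mu$ on $\{p>r\}$.

We write $(p,q)\preceq(p',q')$ if $p\le p'$ and $q\ge q'$ almost everywhere.

**Lemma 3.7.** *Every $\preceq$-increasing sequence of $r$-admissible pairs has an $r$-admissible upper bound.*

*Proof.* Let $p_m\uparrow p$ and $q_m\downarrow q$ almost everywhere, and write $\pi_m=\pi[p_m,q_m]$.

We first show that $p$ is finite a.e. The space $X$ is a countable union of sets $A$ of finite measure on each of which $r\le K$ and $\delta\ge1/K$ for some $K\ge1$. Fix such a set, let $t>K$, and put $s=(t-1)/(2K)$.

On $A_m=A\cap\{p_m>t\}$ the $X$-marginal of $\pi_m$ is $\mu$. By (1) we have $a>2s$ at $\pi_m$-almost every point of $A_m\times Y$. At such a point $u'(x)>s$ or $v'(y)>s$. Hence

$$\mu(A_m)=\pi_m(A_m\times Y)\le\mu(A\cap\{u'>s\})+\nu(\{v'>s\}).$$

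The right-hand side does not depend on $m$. It tends to $0$ as $t\to\infty$, because $\mu(A)$ and $\nu(\{v'>0\})$ are finite. So $p<\infty$ a.e., and after a change on a null set $p$ is real-valued and $p\ge r$.

Since the $g_n$ are continuous, Fatou's lemma shows that $\pi[p,q]$ is a plan. For almost every $x$ with $p(x)>r(x)$, and all large $m$, we have

$$F_q(x,p_m(x))\ge F_{q_m}(x,p_m(x))=1 .$$

By continuity $F_q(x,p(x))\ge1$. Thus the $X$-marginal of $\pi[p,q]$ coincides with $\mu$ on $\{p>r\}$. □

**Lemma 3.8.** *If there is an $r$-admissible pair, then there is an $r$-admissible pair $(p,q)$ for which the $Y$-marginal of $\pi[p,q]$ coincides with $\nu$ on $\{q>0\}$.*

*Proof.* We first find a maximal pair, by the argument of Brézis and Browder [6]. The functional

$$\Phi(p,q)=\int\arctan p\,d\bar\mu-\int\arctan q\,d\bar\nu$$

is bounded and strictly increasing for $\preceq$. Starting from an $r$-admissible pair $z_1$, choose $r$-admissible pairs $z_{m+1}\succeq z_m$ such that $\Phi(z_{m+1})$ is within $1/m$ of the supremum of $\Phi$ over all $r$-admissible $z\succeq z_m$. Let $(p,q)$ be an upper bound as in lemma 3.7. Every $r$-admissible $z\succeq(p,q)$ satisfies $\Phi(z)\le\Phi(p,q)+1/m$ for all $m$. So $z=(p,q)$ a.e.

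Suppose that $(p,q)$ lacks the required property. Then there is a set $B$ with $0<\nu(B)<\infty$ on which $q(y)>0$ and $H_p(y,q(y))<1$. For $y\in B$ put $q'(y)=(1-1/j)q(y)$, where $j$ is the least positive integer with $H_p(y,(1-1/j)q(y))\le1$. Such a $j$ exists by continuity. Outside $B$ put $q'=q$.

The $Y$-marginal of $\pi[p,q']$ is at most $\nu$. This measure agrees with $\pi[p,q]$ outside $X\times B$, and it has mass at most $\nu(B)$ on $X\times B$. Therefore $F_{q'}(x,p(x))<\infty$ for almost all $x$. For those $x$, lemma 3.6 allows us to define

$$p'(x)=\min\{t\ge p(x)\mid F_{q'}(x,t)\le1\}.$$

Elsewhere let $p'=p$. The function $p'$ is Borel because $F_{q'}$ is Borel in $x$ and monotone and continuous in $t$.

The $X$-marginal of $\pi[p',q']$ is at most $\mu$ by construction. Its $Y$-marginal is at most $\nu$, since $\pi[p',q']\le\pi[p,q']$. If $p'(x)>p(x)$, then $F_{q'}(x,p'(x))=1$ by continuity. For almost every $x$ with $p'(x)=p(x)>r(x)$ we have $F_{q'}(x,p'(x))\ge F_q(x,p(x))=1$.

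So $(p',q')$ is $r$-admissible and $(p',q')\succeq(p,q)$. As $q'<q$ on $B$, this contradicts maximality. □

**Proposition 3.9.** *If $\mathscr T$ is tame, then some plan and some feasible pair have a finite gap.*

*Proof.* Put $r=p_0=1+u'/\delta$ and $q_0=1+v'/\delta$. By (1), the measure $\pi[p_0,q_0]$ is concentrated on the negligible set $\{a>u'\oplus v'\}$, so it is zero. Thus $(p_0,q_0)$ is $r$-admissible. Lemma 3.8 gives $(p_1,q_1)$ such that $\pi[p_1,q_1]$ is a plan whose $Y$-marginal coincides with $\nu$ on $\{q_1>0\}$.

Now interchange the roles of $X$ and $Y$, using $(u'',v'')$ in place of $(u',v')$. In the interchanged problem the pair just found is $0$-admissible. A second application of lemma 3.8 gives $(p,q)$ such that $\pi=\pi[p,q]$ is a plan with

$$\pi_X=\mu\ \text{ on }\{p>0\},\qquad\pi_Y=\nu\ \text{ on }\{q>0\}.\tag{2}$$

Put $u=(p+1)\delta$ and $v=(q+1)\delta$. To check feasibility, fix $k,l$, a set $A\subset\{p\le k\}$ of finite measure, and $B=\{q\le l\}$. For every $n$ with $(k_n,l_n)=(k,l)$, the coefficient of $\sigma_n$ in $\pi$ equals 1 on $A\times B$. Since $\pi(A\times B)\le\mu(A)<\infty$, lemma 3.5 shows that $E_{kl}\cap(A\times B)$ is negligible. Taking a countable union over $A$, $k$ and $l$, we obtain

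$$a(x,y)\le\lceil p(x)\rceil\delta(x)+\lceil q(y)\rceil\delta(y)\le u(x)+v(y)\quad\text{q.e.}$$

By (1), $u(x)+v(y)-a(x,y)\le2\delta(x)+2\delta(y)$ holds $\pi$-a.e. By (2), unused capacity occurs only where $u=\delta$ or $v=\delta$, respectively. Hence $\Gamma(\pi;u,v)\le2\Delta$. □

The prices just constructed depend on $\delta$. The next proposition yields one price system that works for every accuracy. It does not require tameness.

**Proposition 3.10.** *Let $\pi$ be a plan and $(u^0,v^0)$ a feasible pair with $\Gamma(\pi;u^0,v^0)<\infty$. Let $X_n\uparrow X$ and $Y_n\uparrow Y$ be sets of finite measure on which $u^0$ and $v^0$, respectively, are bounded. Then there are a feasible pair $(u,v)$ and plans $\pi_n$, agreeing with $\pi$ outside $X_n\times Y_n$, such that $\Gamma(\pi_n;u,v)\to0$.*

Such sets $X_n$ and $Y_n$ always exist, by σ-finiteness.

*Proof.* Changing $a$ on a negligible set, we may assume that $a\le u^0\oplus v^0$ everywhere. Then $a$ is bounded on $Z_n=X_n\times Y_n$. Let $\rho_n=\pi|_{Z_n}$. Freezing $\pi$ outside $Z_n$ leaves the finite capacities

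$$\mu_n=(\rho_n)_X+(\mu-\pi_X)|_{X_n},\qquad\nu_n=(\rho_n)_Y+(\nu-\pi_Y)|_{Y_n}.$$

Note that $\mu_n\uparrow\mu$ and $\nu_n\uparrow\nu$. For a pair that is feasible on $Z_n$ put

$$\begin{aligned}G_n(u,v)&=\int u\,d\mu_n+\int v\,d\nu_n-\int a\,d\rho_n\\&=\int_{Z_n}(u\oplus v-a)\,d\pi+\int_{X_n}u\,d(\mu-\pi_X)+\int_{Y_n}v\,d(\nu-\pi_Y).\end{aligned}$$

The second expression shows that $G_m(u,v)\le G_n(u,v)$ for $m\le n$. It also shows that $G_n(u,v)\uparrow\Gamma(\pi;u,v)$ if $(u,v)$ is feasible on $X\times Y$.

Let $w_n$ be the primal value of $(X_n,\mu_n,Y_n,\nu_n,a)$, and put $R_n=w_n-\int a\,d\rho_n$. By theorem 2.1, $R_n$ is the infimum of $G_n$ over the bounded nonnegative pairs with $u\oplus v\ge a$ everywhere on $Z_n$. Hence $R_n$ increases to a limit $R\le\Gamma(\pi;u^0,v^0)<\infty$.

Choose such pairs $(u_n,v_n)$ with $G_n(u_n,v_n)\le R+1/n$, and extend them by zero. Apply lemma 2.3 on $X\cup Y$ with the measure $\bar\mu+\bar\nu$. We get convex combinations $(\tilde u_n,\tilde v_n)$ of the pairs with index at least $n$ that converge a.e. to some $(u,v)$.

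For $m\le n$, the pair $(\tilde u_n,\tilde v_n)$ is feasible everywhere on $Z_m$ and satisfies $G_m(\tilde u_n,\tilde v_n)\le R+1/n$. So $u\oplus v\ge a$ q.e., and by Fatou's lemma $G_m(u,v)\le R$ for all $m$. In particular $u$ is $\mu_m$-integrable and $v$ is $\nu_m$-integrable for all $m$, so both are finite a.e. After a change on null sets, $(u,v)$ is feasible and $\Gamma(\pi;u,v)\le R$.

Finally, let $\gamma_n$ be a plan for $(X_n,\mu_n,Y_n,\nu_n,a)$ with $\int a\,d\gamma_n\ge w_n-1/n$. Let $\pi_n$ be $\pi$ with $\rho_n$ replaced by $\gamma_n$. This is a plan for $\mathscr T$, and

$$\begin{aligned}\Gamma(\pi_n;u,v)&=\Gamma(\pi;u,v)-G_n(u,v)+\int u\,d\mu_n+\int v\,d\nu_n-\int a\,d\gamma_n\\&=\Gamma(\pi;u,v)-\Big(\int a\,d\gamma_n-\int a\,d\rho_n\Big)\le R-R_n+\frac1n .\end{aligned}$$

The last expression tends to $0$. □

We can now prove the main theorem.

**Theorem 3.11.** *Let $\mu$ and $\nu$ be σ-finite measures on standard Borel spaces and let $a:X\times Y\to[0,\infty)$ be Borel. The following statements are equivalent.*

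(i) *$\mathscr T=(X,\mu,Y,\nu,a)$ is tame.*

(ii) *Every subproblem of $\mathscr T$, including $\mathscr T$ itself, has an optimal dual solution.*

(iii) *Every semi-infinite subproblem of $\mathscr T$ has an optimal dual solution.*

*Proof.* Subproblems of a tame problem are tame. So (i) implies (ii) by propositions 3.9 and 3.10. Clearly (ii) implies (iii).

Assume (iii), and partition $X$ into sets $A_n$ of finite measure. For the subproblem on $(A_n,Y)$, choose a feasible pair $(u_n,v_n)$ and a plan $\pi_n$ with gap at most 1. Then

$$\nu(\{v_n>t\})\le(\pi_n)_Y(\{v_n>t\})+\frac1t .$$

Since $\pi_n$ is a finite measure, the right-hand side tends to $0$ as $t\to\infty$. Choose $t_n\ge0$ with $\nu(\{v_n>t_n\})\le2^{-n}$, and define

$$u'=u_n+t_n\ \text{ on }A_n,\qquad v'=\sum_nv_n1_{\{v_n>t_n\}}.$$

By the Borel–Cantelli lemma $v'$ is finite a.e., and we set it to zero where it is infinite. We have $u'\oplus v'\ge u_n\oplus v_n\ge a$ q.e. on $A_n\times Y$, and $\nu(\{v'>0\})\le1$. The pair $(u'',v'')$ is obtained symmetrically. □

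Thus in a tame transportation game every subgame has a core element that can be financed with an arbitrarily small total subsidy.

**Remark 3.12.** Let $X$ and $Y$ be countable, with positive masses. Then $\mathscr T$ is tame if and only if for each agent there is a $t$ such that his partners with profit above $t$ have finite total mass. For necessity, note that $\{y\mid a(x,y)>u'(x)\}\subset\{v'>0\}$. For sufficiency, repeat the construction of $(u',v')$ above with $A_n=\{x_n\}$, $u_n=0$ and $v_n=a(x_n,\cdot)$. Both arguments apply symmetrically to the other side.

The reference to subproblems in theorem 3.11 cannot be dropped. For counting measures on $\mathbb N$, the profit $a(i,j)=ij$ is not tame. Yet $u_i=v_i=i^2/2$ has gap zero with the diagonal plan.

## 4 Optimal plans and related results

The infimum in definition 3.1 need not be attained. Take one supplier, counting measures, and $a(1,j)=1-1/j$, as in the examples of [16]. Or take Lebesgue measure on $[0,1]$ and $a=1_{\{x<y\}}$. In both cases the value is 1 and no plan attains it. The first example has non-integer profits and the second has uncountably many agents. We show that for tame problems the infimum is attained once both features are excluded.

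We begin with the usual threshold rounding.

**Lemma 4.1.** *Let $a$ be integer-valued, let $(u,v)$ be feasible, and let $\pi_n$ be plans with $\sum_n\Gamma(\pi_n;u,v)<\infty$. Then there is an integer-valued feasible pair $(\hat u,\hat v)$ with $\Gamma(\pi_n;\hat u,\hat v)\to0$.*

*Proof.* For $0<\theta<1$ put $u_\theta=\lfloor u+\theta\rfloor$ and $v_\theta=\lceil v-\theta\rceil$. These functions are nonnegative. Their sum is an integer larger than $u\oplus v-1$, so the pair is feasible.

Its average over $\theta$ is $(u,v)$. By Tonelli's theorem, the average of $\sum_n\Gamma(\pi_n;u_\theta,v_\theta)$ is $\sum_n\Gamma(\pi_n;u,v)$. So almost every $\theta$ will do. □

This gives a form of König's theorem for arbitrary Borel relations between σ-finite measure spaces.

**Corollary 4.2.** *Let $\mu$ and $\nu$ be σ-finite measures on standard Borel spaces, and let $E\subset X\times Y$ be Borel. There are sets $A$ and $B$ with $E\subset(A\times Y)\cup(X\times B)$ such that, for every $\varepsilon>0$, some plan $\pi$ concentrated on $E$ satisfies*

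$$\pi(A\times B)+(\mu-\pi_X)(A)+(\nu-\pi_Y)(B)<\varepsilon .$$

*Proof.* By theorem 3.11 and lemma 4.1, the profit $1_E$ has an integer optimal dual solution $(u,v)$. Let $A=\{u\ge1\}$ and $B=\{v\ge1\}$, enlarged by null sets so that they cover $E$. The pair $(1_A,1_B)$ is feasible and at most $(u,v)$ a.e., so it is optimal too. Restricting a plan to $E$ does not change its gap. For a plan concentrated on $E$, the gap is the displayed expression. □

**Theorem 4.3.** *Let $\mathscr T$ be tame, let $X$ and $Y$ be countable, and let $a$ be integer-valued. Then there are a plan $\tau$ and an integer-valued feasible pair $(u,v)$ with $\Gamma(\tau;u,v)=0$.*

*Proof.* Apply propositions 3.9 and 3.10 with finite sets $X_n$ and $Y_n$. We obtain a feasible pair $(u,v)$ and plans $\pi_n$ with $\Gamma(\pi_n)\to0$, where $\Gamma(\cdot)$ abbreviates $\Gamma(\cdot\,;u,v)$. These plans all differ from one plan $\pi$ in finitely many entries. A change in finitely many entries lowers a finite gap by exactly the profit gained.

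We construct plans $\tau_m$, each differing from $\pi$ in finitely many entries, with $\Gamma(\tau_m)\le2^{-m}$. For $\tau_1$ take a suitable $\pi_n$. Given $\tau_m$, choose $n$ with $\Gamma(\pi_n)\le2^{-m-1}$. Regard $\pi_n-\tau_m$ as a finite flow, directed from $x$ to $y$ on its positive entries and from $y$ to $x$ on its negative entries.

The standard flow decomposition gives

$$\pi_n-\tau_m=\sum_i\lambda_i\chi_i,\qquad\lambda_i>0 .$$

Here each $\chi_i$ is the signed incidence matrix of a directed simple cycle, or of a directed simple path from a vertex with net outflow to a vertex with net inflow. Adding any subset of the terms to $\tau_m$ gives a plan, because every entry, row sum and column sum stays between its values in $\tau_m$ and $\pi_n$.

Let $I$ be the set of indices for which $\chi_i$ has positive profit, and put $\tau_{m+1}=\tau_m+\sum_{i\in I}\lambda_i\chi_i$. Then $\Gamma(\tau_{m+1})\le\Gamma(\pi_n)\le2^{-m-1}$. Since a positive profit is at least 1,

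$$\sum_{i\in I}\lambda_i\le\Gamma(\tau_m)-\Gamma(\tau_{m+1})\le2^{-m}.$$

Each $\chi_i$ has at most two nonzero entries in any row or column. So every row and every column of $\tau_{m+1}-\tau_m$ has $\ell^1$-norm at most $2^{1-m}$. The plans $\tau_m$ therefore converge to a plan $\tau$, and their row and column sums converge to those of $\tau$. Fatou's lemma gives $\Gamma(\tau)=0$. Lemma 4.1, applied to the constant sequence $\tau$, makes the prices integral. □

For profits in $\{0,1\}$, theorem 4.3 is the bipartite form of the max-flow min-cut theorem for countable networks [2]. Summable augmentations are also used there.

We finally turn to the classical problem, in which $\mu$ and $\nu$ are probability measures and a cost is minimized over *couplings*, that is, over measures with marginals exactly $\mu$ and $\nu$. We need the following result [5, Theorem 2 and Lemma 1.1].

**Theorem 4.4 (Beiglböck and Schachermayer).** *Let $\mu$ and $\nu$ be probability measures on standard Borel spaces. Let $c:X\times Y\to[0,\infty]$ be Borel and $\mu\otimes\nu$-a.e. finite, and suppose that some coupling has finite cost. Then there are Borel functions $\hat\varphi,\hat\psi$ with values in $[-\infty,\infty)$ and $\hat\varphi\oplus\hat\psi\le c$ such that, for every coupling $\pi$ of finite cost, $\int\hat\varphi\oplus\hat\psi\,d\pi$ equals the infimal cost.*

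Theorem 3.11 allows us to remove the assumption that a coupling of finite cost exists.

**Theorem 4.5.** *Let $\mu$ and $\nu$ be probability measures on standard Borel spaces, and let $c:X\times Y\to[0,\infty]$ be Borel and $\mu\otimes\nu$-a.e. finite. Then there are real-valued Borel functions $\varphi,\psi$ with $\varphi\oplus\psi\le c$ q.e. and*

$$\inf\Big\{\int(c-\varphi\oplus\psi)\,d\pi\ \Big|\ \pi\text{ is a coupling of }\mu\text{ and }\nu\Big\}=0 .$$

*Proof.* After deleting null sets, we can choose $h:X\cup Y\to[0,\infty)$ such that, for all $x$ and $y$,

$$\nu(\{y'\mid c(x,y')>h(x)\})\le\tfrac1{10},\qquad\mu(\{x'\mid c(x',y)>h(y)\})\le\tfrac1{10}.$$

Let $L=\{c\le h\oplus h\}$ and $a=(h\oplus h-c)^+$. The problem with profit $a$ is tame, since the masses are finite and $(h,h)$ is feasible. Take a plan $\pi$ and a feasible pair $(u,v)$ with finite gap. As $a=0$ outside $L$, we may assume that $\pi$ is concentrated on $L$. The reduced cost

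$$c'=c-(h-u)\oplus(h-v)$$

is nonnegative q.e., and on $L$ it equals $u\oplus v-a$. We construct a coupling with finite reduced cost.

Choose $K$ with $\mu(\{u>K\})+\nu(\{v>K\})\le\frac12$. Let $\pi'$ be the restriction of $\pi$ to the set where $u(x)>K$ or $v(y)>K$. The measures $\mu^\circ=\mu-\pi'_X$ and $\nu^\circ=\nu-\pi'_Y$ have a common mass $m\ge\frac12$. Moreover,

$$\int u\,d\mu^\circ\le K+\int u\,d(\mu-\pi_X)<\infty,$$

and likewise $\int v\,d\nu^\circ<\infty$.

We claim that $\mu^\circ$ and $\nu^\circ$ have a coupling concentrated on $L$. Let $\lambda$ be the product of the probability measures $\mu^\circ/m$ and $\nu^\circ/m$. Every section of the complement $L^c$ has probability at most $\frac15$, and so $\lambda(L^c)\le\frac15$. For each $(x,y)$, the set

$$S_{xy}=\{(x',y')\mid(x,y'),\ (x',y),\ (x',y')\in L\}$$

therefore has $\lambda$-measure at least $\frac25$.

Let $\kappa$ be the measure on quadruples $(x,y,x',y')$ obtained by taking $(x,y)$ according to $\lambda|_{L^c}$, and then $(x',y')$ according to $\lambda$ conditioned on $S_{xy}$. Its two-dimensional marginals satisfy $\kappa_{xy}=\lambda|_{L^c}$ and $\kappa_{x'y'}\le\frac12\lambda|_L$. Hence

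$$\gamma=m\,(\lambda-\kappa_{xy}-\kappa_{x'y'}+\kappa_{xy'}+\kappa_{x'y})$$

is nonnegative, is concentrated on $L$, and has marginals $\mu^\circ$ and $\nu^\circ$. This proves the claim.

Now $\pi'+\gamma$ is a coupling of $\mu$ and $\nu$, and

$$\int c'\,d(\pi'+\gamma)\le\Gamma(\pi;u,v)+\int u\,d\mu^\circ+\int v\,d\nu^\circ<\infty .$$

Apply theorem 4.4 to $(c')^+$, which equals $c'$ q.e. The resulting functions $\hat\varphi,\hat\psi$ are finite a.e., because their sum has a finite integral with respect to $\pi'+\gamma$. They satisfy $\inf\int(c'-\hat\varphi\oplus\hat\psi)\,d\tilde\pi=0$, where $\tilde\pi$ ranges over all couplings. So $\varphi=h-u+\hat\varphi$ and $\psi=h-v+\hat\psi$, modified on null sets, have the required properties. □

## 5 Concluding remarks

For σ-finite transportation problems with nonnegative real Borel profits, we have shown that all subproblems have optimal dual solutions as soon as the semi-infinite ones do, and that tameness is the exact condition for this. The resulting prices are core elements which remain meaningful when the grand coalition has infinite worth. The gap of a tame problem is attained when the agents are countable in number and the profits are integers, but not in general.

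The proof relies on the market having two sides. Hollom and Randall Shaw [12] construct a 3-uniform hypergraph in which every matching can be improved by a finite change, and they remark that the same happens for fractional matchings. So the exact duality of theorem 4.3 should not be expected for trades among three agents.

Two questions remain open here. The first is whether a tame problem always has a supplier-optimal and a demander-optimal dual solution, as a finite assignment game does. The second is to find conditions on the data that decide whether a single non-tame problem has an optimal dual solution. By proposition 3.10, this is the same as deciding whether it admits a finite gap.

## References

[1] Aharoni R (1984) König's duality theorem for infinite bipartite graphs. Journal of the London Mathematical Society (2) 29:1–12

[2] Aharoni R, Berger E, Georgakopoulos A, Perlstein A, Sprüssel P (2011) The max-flow min-cut theorem for countable networks. Journal of Combinatorial Theory B 101:1–17

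[3] Aharoni R, Berger E, Georgakopoulos A, Sprüssel P (2008) Strongly maximal matchings in infinite weighted graphs. Electronic Journal of Combinatorics 15:R136

[4] Arveson W (1974) Operator algebras and invariant subspaces. Annals of Mathematics 100:433–532

[5] Beiglböck M, Schachermayer W (2011) Duality for Borel measurable cost functions. Transactions of the American Mathematical Society 363:4203–4224

[6] Brézis H, Browder FE (1976) A general principle on ordered sets in nonlinear functional analysis. Advances in Mathematics 21:355–364

[7] Crawford VP, Knoer EM (1981) Job matching with heterogeneous firms and workers. Econometrica 49:437–450

[8] Delbaen F, Schachermayer W (1994) A general version of the fundamental theorem of asset pricing. Mathematische Annalen 300:463–520

[9] Fleiner T (2003) A fixed-point approach to stable matchings and some applications. Mathematics of Operations Research 28:103–126

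[10] Gonczarowski YA, Kominers SD, Shorrer RI (2019) To infinity and beyond: Scaling economic theories via logical compactness. arXiv:1906.10333

[11] Gretsky NE, Ostroy JM, Zame WR (1992) The nonatomic assignment model. Economic Theory 2:103–127

[12] Hollom L, Randall Shaw B (2025) Counterexamples to conjectures on strong maximality and minimality. arXiv:2511.13709

[13] Kellerer HG (1984) Duality theorems for marginal problems. Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete 67:399–432

[14] Kortanek KO, Yamasaki M (1995) Discrete infinite transportation problems. Discrete Applied Mathematics 58:19–33

[15] Llorca N, Sánchez-Soriano J, Tijs S, Timmer J (2004) The core and related solution concepts for infinite assignment games. Top 12:331–350

[16] Llorca N, Tijs S, Timmer J (2003) Semi-infinite assignment problems and related games. Mathematical Methods of Operations Research 57:67–78

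[17] McCann RJ (1995) Existence and uniqueness of monotone measure-preserving maps. Duke Mathematical Journal 80:309–323

[18] Owen G (1975) On the core of linear production games. Mathematical Programming 9:358–370

[19] Reber A, Sabourin A, Segers J, de Valk C (2026) Zero-couplings of infinite measures with cyclically monotone support and multivariate regular variation. arXiv:2605.10491

[20] Sánchez-Soriano J, Llorca N, Tijs S, Timmer J (2001) Semi-infinite assignment and transportation games. In: Goberna MA, López MA (eds) Semi-Infinite Programming: Recent Advances, Kluwer, Dordrecht, 349–363

[21] Shapley LS, Shubik M (1972) The assignment game I: The core. International Journal of Game Theory 1:111–130
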